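# A SHARP COMPLEXITY THRESHOLD FOR SCALING THE ALEFELD–WANG ERROR BOUND FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

□ *The norm error bound of Alefeld and Wang contains a free positive diagonal matrix. For linear complementarity problems with a P-matrix of order $n$, we determine how well this matrix can be chosen in polynomial time, measured by the worst-case overestimation of the error. In the maximum norm, row equilibration is optimal. In the $p$-norm with fixed rational $1\le p<\infty$, and for every fixed $\varepsilon>0$ and large $n$, one can come within a factor $(1+\varepsilon)(n/2)^{1/p}$ of the optimum. The factor $(1-\varepsilon)(n/2)^{1/p}$ is unattainable unless P = NP. Under the same hypothesis, the exponent $1/p$ cannot be lowered even for triangular H-matrices.*

**Keywords** Diagonal scaling; Error bound; Linear complementarity problem; NP-hardness; P-matrix.

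**AMS Subject Classification** 90C33; 65F35; 68Q17.

## 1. INTRODUCTION

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem $LCP(q,M)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad Mx^*+q\ge0,\qquad (x^*)^T(Mx^*+q)=0 .$$

We assume throughout that $M$ is a P-matrix, so that $x^*$ exists and is unique. A diagonal matrix $\Delta=diag(\delta_i)$ with all $\delta_i>0$ will be called a *scaling*. For each scaling, $x^*$ is the only zero of the residual

$$h_\Delta(x):=\min\{x,\Delta(Mx+q)\}.$$

In the linear case, the bounds of Alefeld and Wang [1, Theorem 3.15] for an approximate solution $\hat x$ read

$$\frac{\|h_\Delta(\hat x)\|}{L(\Delta)}\le\|\hat x-x^*\|\le K(\Delta)\,\|h_\Delta(\hat x)\|=:E_\Delta(\hat x),\tag{1.1}$$

where, with $D=diag(d_i)$,

$$L(\Delta):=\max_{d\in[0,1]^n}\|I-D+D\Delta M\|,\qquad K(\Delta):=\max_{d\in[0,1]^n}\|(I-D+D\Delta M)^{-1}\| .$$

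The case $\Delta=I$ is due to Chen and Xiang [4]. Alefeld and Wang observed that other scalings can give much better bounds, and they left the analysis of the dependence on $\Delta$ open [1, Remark 3.1]. Their experiments judge a scaling by the ratio of the bound to the true error. For (1.1), the largest value of this ratio over all $q$ and $\hat x$ is

$$\kappa(\Delta):=K(\Delta)L(\Delta),$$

see Proposition 2.1. We write $\kappa^*:=\inf_\Delta\kappa(\Delta)$.

Later work has provided further computable bounds for H-matrices [10], componentwise bounds [18], and results on the exact value and the complexity of constants such as $K(I)$ [7, 19]. For the condition number of a single matrix, optimal row scaling is well understood. It is explicit in the 1-norm and the maximum norm [3, 17], and it is a semidefinite program in the 2-norm [15]. For complementarity problems, E.-Nagy and Végh [8] study row scalings that reduce a different parameter, the handicap, and [12] contains hardness results for that parameter. We know of no earlier approximation guarantee or hardness result for minimizing $\kappa(\Delta)$.

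In this article we prove the following for the $p$-norm. Here $p$ is rational or infinite, and $p$ and $\varepsilon>0$ are fixed.

- For $p=\infty$, row equilibration attains $\kappa^*$ (Proposition 3.1). This adapts the argument of van der Sluis [17].
- For $p<\infty$ and large $n$, a scaling with $\kappa(\Delta)\le(1+\varepsilon)(n/2)^{1/p}\kappa^*$ can be computed in polynomial time (Theorem 3.5).
- For $p<\infty$, the factor $(1-\varepsilon)(n/2)^{1/p}$ cannot be guaranteed in polynomial time unless P = NP (Theorem 4.3). This is the main result. Even for unit lower triangular matrices, the factor $n^{1/p-\varepsilon}$ would imply P = NP (Theorem 5.1).
- If the aim is to minimize $E_\Delta(\hat x)$ for given $q$ and $\hat x$, then for every $p$, including $p=\infty$, the factor $2^n$ cannot be guaranteed in polynomial time unless P = NP (Theorem 4.4).

In these lower bounds the algorithm only has to output $\Delta$. It need not evaluate $K(\Delta)$ or test the P-property. The distinction matters: for $p=\infty$ the constant $K(I)$ is NP-hard to evaluate (this follows from Lemma 4.2), and yet a minimizer of $\kappa$ is explicit.

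Section 2 collects notation and elementary facts. The scalings are constructed in Section 3. The lower bounds for P-matrices and for triangular matrices are proved in Sections 4 and 5, and Section 6 contains final remarks.

## 2. PRELIMINARIES AND NOTATIONS

We write $\|\cdot\|$ for the $p$-norm and its subordinate matrix norm, and $\|\cdot\|'$ for the dual vector norm, whose exponent $p'$ satisfies $1/p+1/p'=1$. The unit vectors are $e_i$, and $e$ is the vector of ones. A P-matrix is a matrix whose principal minors are all positive. All algorithms have rational input and output, and running time is measured in the bit length of the input.

For a square matrix $A$ and an index set $\tau$, let $A^\tau$ be the matrix whose $i$th row is that of $A$ if $i\in\tau$, and $e_i^T$ otherwise. Then $\det A^\tau$ is the principal minor belonging to $\tau$, and $(\Delta M)^\tau=\Delta^\tau M^\tau$.

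**Proposition 2.1.** *For every scaling $\Delta$, we have:*

1. $L(\Delta)=\max_\tau\|\Delta^\tau M^\tau\|$ *and* $K(\Delta)=\max_\tau\|(\Delta^\tau M^\tau)^{-1}\|$;
2. $\max\{1,\|\Delta M\|\}\le L(\Delta)\le1+\|\Delta M\|$;
3. $\kappa(U\Delta)\le(b/a)\,\kappa(\Delta)$ *if $U$ is diagonal with diagonal entries in $[a,b]$, where* $0<a\le1\le b$;
4. $\kappa(\Delta)$ *is the maximum of $E_\Delta(\hat x)/\|\hat x-x^*\|$ over all $q$ and all* $\hat x\ne x^*$.

*Proof.* When one $d_i$ runs through $[0,1]$, the nonsingular matrix $I-D+D\Delta M$ runs through a segment with a direction of rank at most one. By the Sherman–Morrison formula, its inverse stays on the segment between the inverses of the endpoints. Convexity of the norm gives statement 1 (compare [7, 19]). Statements 2 and 3 follow from it.

By (1.1), the ratio in statement 4 is at most $\kappa(\Delta)$. Choose $\tau$ and $v$ with $\|v\|=1$ and $\|\Delta^\tau M^\tau v\|=L(\Delta)$. Let $x^*$ be the indicator vector of $\tau$, and put $q=e-x^*-Mx^*$. Then $x^*$ solves $LCP(q,M)$, and $h_\Delta(x^*+tv)=t\Delta^\tau M^\tau v$ for small $t>0$. Hence the value $\kappa(\Delta)$ is attained. □

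We also use Maurey's approximate Carathéodory lemma; see [13] and the survey in [5].

**Theorem 2.2.** *For $1<p<\infty$ and $\gamma>0$, there is an integer $k=k(p,\gamma)$, independent of $n$, with the following property. If $X\subset\mathbb R^n$ is finite and $\|x\|'\le1$ on $X$, then every point of the convex hull of $X$ is within $\|\cdot\|'$-distance $\gamma$ of an average of $k$ points of $X$, repetitions being allowed.*

## 3. SCALINGS COMPUTABLE IN POLYNOMIAL TIME

Let $m_i^T$ be the rows of $M$, and define

$$\Delta_{eq}:=diag(1/\|m_i\|'),\qquad R:=\Delta_{eq}M .$$

The rows $r_i^T$ of $R$ have dual norm one, and so do the rows of every $R^\tau$.

**Proposition 3.1.** *We have $K(\Delta_{eq})\le\kappa^*$ and $L(\Delta_{eq})\le\min\{n^{1/p},\kappa^*\}$. In particular, $\kappa(\Delta_{eq})=\kappa^*$ for $p=\infty$.*

*Proof.* Write an arbitrary scaling as $\Delta=U\Delta_{eq}$, and let $B=\Delta^\tau M^\tau=U^\tau R^\tau$. The diagonal entries of $U^\tau$ are the dual norms of the rows of $B$. They therefore lie between $1/\|B^{-1}\|$ and $\|B\|$. Consequently both $(R^\tau)^{-1}=B^{-1}U^\tau$ and $R^\tau=(U^\tau)^{-1}B$ have norm at most $\kappa(\Delta)$. Finally, each component of $R^\tau v$ has modulus at most $\|v\|$, so $\|R^\tau\|\le n^{1/p}$. □

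**Remark 3.2.** Let $M$ be an H-matrix with positive diagonal part $\Lambda$ and comparison matrix $\langle M\rangle$. In [1, Corollary 4.7], $K(\Delta)$ is replaced by the majorant $\bar K(\Delta)=\|\langle M\rangle^{-1}\max\{\Lambda,\Delta^{-1}\}\|$. From $\Lambda\le\Delta_{eq}^{-1}\le L(\Delta)\Delta^{-1}$ we obtain $\bar K(\Delta_{eq})\le\bar K(\Delta)L(\Delta)$. For $p=\infty$, equilibration thus also minimizes the worst-case overestimation of that bound.

The scaling $\Lambda^{-1}$, which performed best in the experiments of [1], can be arbitrarily far from optimal. For $p=\infty$, $t>0$ and

$$M=\begin{pmatrix}1&0\\-t&1\end{pmatrix},$$

we find $\kappa(\Lambda^{-1})=(1+t)^2$ and $\kappa^*=1+2t$.

For $p<\infty$, Proposition 3.1 guarantees the factor $n^{1/p}$. To improve it, we use the fact that a near dependence among the rows of $R^\tau$ must involve at least two rows.

Let $V$ be a finite set of vectors with $\|v\|\le1$, and let $\lambda$ be a probability vector on $V$. Define a seminorm and weights by

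$$|c|_\lambda:=\Big(\sum_{v\in V}\lambda_v|c^Tv|^p\Big)^{1/p}\le\|c\|',\qquad w_i:=|r_i|_\lambda .$$

**Lemma 3.3.** *Let $p<\infty$ and $\varepsilon>0$, and let $U=diag(u_i)$ be a scaling with $1/u_i\le1+w_i/\varepsilon$ for all $i$. Then*

$$K(U\Delta_{eq})\le\kappa^*\left[1+\frac1\varepsilon\Big(\frac{1+1/\kappa^*}{2}\Big)^{1/p}\right].$$

*Proof.* Fix $\tau$ and $z$ with $\|z\|'\le1$. Let $c_i^T$ be the rows of $R^\tau$, and put $y=(R^\tau)^{-T}z$. Then $\sum_iy_ic_i=z$, and $\|y\|'\le\kappa^*$ by Proposition 3.1. Set $a_i:=|y_i|\,|c_i|_\lambda$.

Consider any scaling $\tilde U\Delta_{eq}$, and let $B=\tilde U^\tau R^\tau$. Since $B^{-T}z=(\tilde U^\tau)^{-1}y$, Hölder's inequality gives

$$\sum_ia_i\le\|B^{-T}z\|'\Big(\sum_{v}\lambda_v\|Bv\|^p\Big)^{1/p}\le\kappa(\tilde U\Delta_{eq}).$$

Hence $\|a\|_1\le\kappa^*$. The triangle inequality for $|\cdot|_\lambda$ gives $a_i\le1+\sum_{j\ne i}a_j$, and so $\|a\|_\infty\le(1+\kappa^*)/2$. Therefore

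$$\|a\|'\le\|a\|_1^{1-1/p}\|a\|_\infty^{1/p}\le\kappa^*\Big(\frac{1+1/\kappa^*}{2}\Big)^{1/p}.$$

The $i$th component of $(U^\tau R^\tau)^{-T}z=(U^\tau)^{-1}y$ has modulus at most $|y_i|+a_i/\varepsilon$. Maximizing over $z$ and $\tau$ proves the assertion. □

**Lemma 3.4.** *Fix rational $1\le p<\infty$ and $\varepsilon>0$. One can compute in polynomial time a finite set $V$ of rational vectors with $\|v\|\le1$ such that, for all diagonal $U$ with $0\le U\le I$,*

$$\|UR\|\le\max_{v\in V}\|URv\|+\varepsilon^2n^{1/p}.$$

*Proof.* For $p=1$, take the unit vectors. For $p>1$, we enumerate averages as in [2]. Put $\gamma=\varepsilon^2/3$ and take $k$ from Theorem 2.2. There are at most $(2n)^k$ averages $g$ of $k$ of the vectors $\pm r_i$. For each of them, compute a rational $v_g$ with $\|v_g\|\le1$ and $g^Tv_g\ge\|g\|'-\gamma$. This is done by rounding the vector that gives equality in Hölder's inequality for a rational approximation of $g$. Let $V$ consist of the $v_g$.

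Given $U$, choose $z$ with $\|z\|'=1$ and $\|R^TUz\|'=\|UR\|$. Since $\|Uz\|_1\le n^{1/p}$, the vector $f=n^{-1/p}R^TUz$ lies in the convex hull of the $\pm r_i$. For an average $g$ with $\|f-g\|'\le\gamma$, we get

$$\|URv_g\|\ge n^{1/p}f^Tv_g\ge n^{1/p}(\|f\|'-3\gamma)=\|UR\|-\varepsilon^2n^{1/p}.\qquad\square$$

**Theorem 3.5.** *Fix rational $1\le p<\infty$ and $\varepsilon>0$. There are an integer $n_0$ and a polynomial-time algorithm that, for every rational P-matrix of order $n\ge n_0$, returns a scaling with*

$$\kappa(\Delta)\le(1+\varepsilon)(n/2)^{1/p}\kappa^*.$$

*Proof.* It suffices to obtain the factor $(1+4\varepsilon)^3$ in place of $1+\varepsilon$, for rational $\varepsilon\in(0,1)$. Take $V$ from Lemma 3.4. For a probability vector $\lambda$ on $V$, put

$$\sigma_i:=\varepsilon^p+w_i^p\in[\varepsilon^p,2],\qquad\psi(v):=\sum_i|r_i^Tv|^p/\sigma_i .$$

We first use Frank–Wolfe steps [9] to find $\lambda$ with

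$$\psi(v)\le(1+2\varepsilon)n\quad\text{for all }v\in V.\tag{3.1}$$

Fix a rational $\theta$ with $0<\theta\le\varepsilon^{2p+1}/2$, and start from a point mass. Evaluating every $\psi(v)$ with error at most $\varepsilon n/2$, we either confirm (3.1) or find $v$ with $\psi(v)>(1+\varepsilon)n$. In the second case, replace $\lambda$ by $(1-\theta)\lambda+\theta e_v$. This multiplies $\sigma_i$ by $1+\theta\xi_i$, where

$$\xi_i=\frac{|r_i^Tv|^p-w_i^p}{\sigma_i},\qquad|\xi_i|\le\varepsilon^{-p},\qquad\sum_i\xi_i>\varepsilon n .$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the sum $\sum_i\log\sigma_i$ grows by at least

$$\theta\varepsilon n-\theta^2\varepsilon^{-2p}n\ge\theta\varepsilon n/2 .$$

This sum stays in an interval of length $n\log(2\varepsilon^{-p})$. Thus (3.1) is reached after a number of steps bounded in terms of $p$ and $\varepsilon$.

Now put $u_i=\varepsilon\sigma_i^{-1/p}\in[\varepsilon/2,1]$ and $\Delta=U\Delta_{eq}$, and assume $n^{1/p}\ge4/\varepsilon^2$. We have $\|URv\|=\varepsilon\psi(v)^{1/p}$. By (3.1) and Lemma 3.4,

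$$L(\Delta)\le1+\varepsilon(1+3\varepsilon)n^{1/p}\le\varepsilon(1+4\varepsilon)n^{1/p}.$$

If $\kappa^*\ge1/\varepsilon$, we apply Lemma 3.3, whose hypothesis holds because $\sigma_i^{1/p}\le\varepsilon+w_i$. It yields

$$K(\Delta)\le\varepsilon^{-1}2^{-1/p}(1+3\varepsilon)\kappa^*,$$

and so $\kappa(\Delta)\le(1+4\varepsilon)^2(n/2)^{1/p}\kappa^*$.

If $\kappa^*<1/\varepsilon$, Propositions 2.1 and 3.1 yield

$$\kappa(\Delta)\le\frac2\varepsilon(\kappa^*)^2\le\frac2{\varepsilon^2}\kappa^*\le(n/2)^{1/p}\kappa^*.$$

Finally, round each $\delta_i$ to a rational number in $[\delta_i,(1+\varepsilon)\delta_i]$. By Proposition 2.1, this costs at most a factor $1+\varepsilon$. □

## 4. LOWER BOUNDS FOR P-MATRICES

Let $a_1,\dots,a_k\in\{0,1\}^s$ be given, and put $\nu:=k+s$. We call a vector $b\in\{0,1\}^s$ a *target*. It is *reachable* if $b=\sum_ld_la_l$ for some $d\in\{0,1\}^k$. Deciding whether $e$ is reachable is the NP-complete problem EXACT COVER [11].

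A scaling algorithm returns no objective value from which an answer could be read off. We use its output to shorten lists of targets, a form of the self-reduction argument known from P-selective sets [16].

**Lemma 4.1.** *Let $N=N(\nu)\ge2$ be an integer-valued polynomial. Suppose that a polynomial-time procedure, given $a_1,\dots,a_k$ and targets $b_1,\dots,b_N$, returns an index $j$ such that $j\ne J$ whenever $J$ is the only index of a reachable target. Then* P = NP.

*Proof.* Start with the list consisting of $e$. For $l=1,\dots,k$, do the following.

1. Replace each target $b$ by $b$ and $b-a_l$, and discard vectors with a negative component. Then replace $a_l$ by $0$.
2. While the list has at least $N$ members, apply the procedure to $N$ of them and delete the member returned.

Neither step changes whether the list contains a reachable target, and the list never has more than $2N$ members. At the end all $a_l$ vanish. Hence the original instance is solvable if and only if the final list contains $0$. □

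Next we encode reachability in principal minors. Bilinear forms are used for a similar purpose by Poljak and Rohn [14] and by Coxson [6]. Here the matrix must be a P-matrix for every instance, and we need the leading term of its inverse exactly.

Let $\ell:\mathbb R^m\to\mathbb R^{s'}$ be an affine map whose coefficients and constant terms lie in $\{-1,0,1\}$. Put $C:=s'(m+1)^2+1$ and $H:=C(m+1)$, and define

$$\begin{aligned}Q(d,d')&:=\ell(d)^T\ell(d')+C\sum_{i=1}^m(d_i+d_i'-2d_id_i')\\&\phantom{:}=\alpha+\beta^T(d+d')+(d')^TWd .\end{aligned}\tag{4.1}$$

The second line defines the integer data $\alpha$, $\beta$ and $W=W^T$. For $d,d'\in\{0,1\}^m$ we have $|\ell(d)^T\ell(d')|<C$, and the sum in (4.1) counts the positions where $d$ and $d'$ differ. Thus $Q(d,d')$ is an integer in $[0,H)$, and it vanishes exactly when $d=d'$ and $\ell(d)=0$.

For $0<\eta\le1$, let

$$A:=\begin{pmatrix}\alpha+\eta&\beta^T&e^T\\-e&I&0\\-\beta&-W&I\end{pmatrix},\tag{4.2}$$

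with indices $0;\,1,\dots,m;\,1',\dots,m'$. For an index set $\tau$, let $d$ and $d'$ be its indicator vectors on the second and third groups of indices. We call $\tau$ *critical* if $0\in\tau$ and $Q(d,d')=0$.

**Lemma 4.2.** *The matrix $A$ is a P-matrix. There is an integer $\Gamma$, given by a polynomial in $m+s'$ and independent of $\eta$, such that:*

1. $\|A\|\le\Gamma$, *and* $\|(A^\tau)^{-1}\|\le\Gamma/\eta$ *for every* $\tau$;
2. $\|(A^\tau)^{-1}\|\le\Gamma$ *if $\tau$ is not critical;*
3. *if $\tau$ is critical, then $(A^\tau)^{-1}=\eta^{-1}zy^T+F$, where $\|F\|\le\Gamma$, row $0$ of $F$ vanishes, and*

$$z=\begin{pmatrix}1\\d\\-Cd\end{pmatrix},\qquad y=\begin{pmatrix}1\\C(2d-e)\\-e\end{pmatrix}.$$

*Proof.* The entries of $A$ are polynomially bounded. If $0\notin\tau$, then $A^\tau$ is block lower triangular with three identity blocks on its diagonal. It has determinant one and a polynomially bounded inverse.

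Let $0\in\tau$ and $D'=diag(d_i')$. Deleting row and column $0$ from $A^\tau$ leaves

$$B=\begin{pmatrix}I&0\\-D'W&I\end{pmatrix},\qquad\text{with}\quad B^{-1}=\begin{pmatrix}I&0\\D'W&I\end{pmatrix}.$$

The Schur complement of $B$ is $\eta+Q(d,d')$. Hence $\det A^\tau=\eta+Q(d,d')>0$, and block inversion gives

$$(A^\tau)^{-1}=\begin{pmatrix}0&0\\0&B^{-1}\end{pmatrix}+\frac1{\eta+Q(d,d')}\begin{pmatrix}1\\d\\D'(\beta+Wd)\end{pmatrix}\begin{pmatrix}1\\-\beta-Wd'\\-e\end{pmatrix}^{T}.$$

The norm bounds follow, because $Q(d,d')\ge1$ unless $\tau$ is critical. The vector $\beta+Wd$ is the gradient of $Q$ with respect to $d'$. If $\ell(d)=0$, the first line of (4.1) shows that it equals $C(e-2d)$. This gives the stated $z$ and $y$. □

**Theorem 4.3.** *Fix rational $1\le p<\infty$, $0<\varepsilon<1$, and an integer $n_0$. Suppose that a polynomial-time algorithm returns, for every rational P-matrix of order $n\ge n_0$, a scaling with*

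$$\kappa(\Delta)\le(1-\varepsilon)(n/2)^{1/p}\kappa^*.$$

*Then* P = NP.

*Proof.* We construct the procedure of Lemma 4.1. Each target will correspond to two rows of $M$, and all these rows will be almost parallel. A good scaling then has to favor the two rows of the reachable target.

*Construction.* Put $\varepsilon_1=\varepsilon/4$ and $N=|n_0|+\lceil1/\varepsilon_1\rceil\nu$. Given $b_1,\dots,b_N$, let $m=N+k$ and

$$\ell(d):=\begin{pmatrix}1-\sum_{j\le N}d_j\\[2pt]\sum_{j\le N}d_jb_j-\sum_{l\le k}d_{N+l}a_l\end{pmatrix}.$$

Let $T$ be a positive integer, to be chosen below, and form $A$ by (4.2) with $\eta=T^{-4}$. Define a vector $t$ by

$$t_j=T^2,\qquad t_{j'}=CT^2\qquad(j=1,\dots,N),$$

all other components being zero. With one new index $\star$, set

$$M:=\begin{pmatrix}1&0\\t&A\end{pmatrix}.$$

This is a P-matrix of order $n=2(N+k+1)\le2(1+\varepsilon_1)N$.

We write $O^*(x)$ for a quantity whose norm is at most $x$ times a fixed polynomial in $\nu$. The polynomial does not depend on $T$, $\tau$, $\Delta$ or the particular instance.

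Assume that $J$ is the only index of a reachable target. Then critical sets exist. Among the indices $j,j'$ with $j\le N$, each critical set contains exactly $J$ and $J'$. (Membership of $\star$ is ignored when we call a set critical.)

Let $\tilde t$ arise from $t$ by setting the components outside $\tau$ to zero. Then

$$(M^\tau)^{-1}=\begin{pmatrix}1&0\\-(A^\tau)^{-1}\tilde t&(A^\tau)^{-1}\end{pmatrix}.$$

For critical $\tau$ we have the cancellation $y^T\tilde t=Ct_J-t_{J'}=0$. Extend $z$ and $y$ by a zero in position $\star$. Lemma 4.2 gives

$$\eta(M^\tau)^{-1}=\begin{cases}zy^T+O^*(T^{-2})&\text{if }\tau\text{ is critical},\\O^*(T^{-2})&\text{otherwise}.\end{cases}\tag{4.3}$$

Let $Z$ be the maximum of $\|z\|$ over the critical sets. Then $Z\ge1$ and $Z=O^*(1)$.

*An upper bound for $\kappa^*$.* Define a scaling $\Delta_1$ with diagonal entries

$$\begin{cases}T/t_i&\text{for }i\in\{J,J'\},\\1/t_i&\text{for the other }i\text{ with }t_i\ne0,\\1&\text{for all remaining indices}.\end{cases}$$

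Then $\Delta_1M=T(e_J+e_{J'})e_\star^T+O^*(1)$, so that

$$L(\Delta_1)\le2^{1/p}T+O^*(1).$$

For every $\tau$ we have $(\Delta_1^\tau)^{-1}=O^*(T^2)$. For critical $\tau$, the components $J$ and $J'$ of $(\Delta_1^\tau)^{-1}y$ have modulus $CT$, and the other components are those of $y$. By (4.3),

$$\eta K(\Delta_1)\le2^{1/p'}ZCT+O^*(1).$$

Multiplying the two estimates, we obtain

$$\eta\kappa^*\le2ZCT^2+O^*(T).\tag{4.4}$$

*A lower bound for an arbitrary scaling.* Given $\Delta$, put

$$\omega_j:=\big((\delta_jt_j)^p+(\delta_{j'}t_{j'})^p\big)^{1/p},\qquad j=1,\dots,N.$$

Then

$$L(\Delta)\ge\|\Delta Me_\star\|\ge N^{1/p}\min_j\omega_j.\tag{4.5}$$

Take a critical $\tau$ with $\|z\|=Z$, and let $g=t_Je_J-t_{J'}e_{J'}$. We have $\|\Delta^\tau g\|=\omega_J$ and $y^Tg=2CT^2$. Applying $(\Delta^\tau M^\tau)^{-1}$ to $\Delta^\tau g$ and using (4.3), we get

$$\eta K(\Delta)\,\omega_J\ge\eta\|(M^\tau)^{-1}g\|\ge2ZCT^2-O^*(1).\tag{4.6}$$

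Choose $T$ as a sufficiently large polynomial in $\nu$. Then (4.4)–(4.6) give, for every $\Delta$,

$$\frac{\kappa(\Delta)}{\kappa^*}\ge(1-\varepsilon_1)\,N^{1/p}\,\frac{\min_j\omega_j}{\omega_J}.\tag{4.7}$$

*The procedure.* Construct $M$, which requires no knowledge of $J$, and run the assumed algorithm. From its output, compute an index $j$ with $\omega_j\le(1+\varepsilon_1)\min_i\omega_i$, and return $j$. If $j$ were the only index of a reachable target, (4.7) would imply

$$\frac{\kappa(\Delta)}{\kappa^*}\ge\frac{1-\varepsilon_1}{(1+\varepsilon_1)^2}(n/2)^{1/p}>(1-\varepsilon)(n/2)^{1/p},$$

contrary to the assumption. Hence Lemma 4.1 applies. □

One may also choose $\Delta$ after $q$ and $\hat x$ are known, aiming at the smallest bound for this one point. That problem is much harder to approximate.

**Theorem 4.4.** *Let $1\le p\le\infty$. Suppose that a polynomial-time algorithm returns, for every rational P-matrix $M$ and all rational $q$ and $\hat x$, a scaling $\Delta$ with*

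$$E_\Delta(\hat x)\le2^n\inf_{\tilde\Delta}E_{\tilde\Delta}(\hat x).$$

*Then* P = NP.

*Proof.* We use Lemma 4.1 with $N=2$. Put $m=k+1$ and append $a_m=0$. For $j=1,2$, let $A_j$ be the matrix (4.2) for $\ell(d)=b_j-\sum_ld_la_l$, and let $M=diag(A_1,A_2)$. Neither the order $n$ nor $\Gamma$ depends on $\eta$. We may therefore set $T=2^{n+1}\Gamma$ and $\eta=T^{-2}$.

Let $\hat x$ be the unit vector belonging to index $0$ of the first block, and let $q=T\hat x-M\hat x$. If $\delta$ is the entry of $\Delta$ at that index, then

$$E_\Delta(\hat x)=K(\Delta)\min\{1,\delta T\}.$$

Suppose that only $b_1$ is reachable. By Lemma 4.2, $E_I(\hat x)\le\Gamma/\eta$. For a critical $\tau$, the $(0,0)$ entry of $(A_1^\tau)^{-1}$ is $1/\eta$, so $K(\Delta)\ge1/(\eta\delta)$. If $\delta T\le1$, it follows that $E_\Delta(\hat x)\ge T/\eta>2^n\Gamma/\eta$. Hence the algorithm returns $\delta T>1$.

Suppose that only $b_2$ is reachable. The scaling with $\delta=\eta$ and all other entries one has $K\le\Gamma/\eta$, and so its bound is at most $\Gamma T$. Since $a_m=0$, the second block has a critical set $\tau$ with $m'\notin\tau$. The $(0,m')$ entry of $(A_2^\tau)^{-1}$ is $-1/\eta$, and this column is unaffected by scaling. Thus $K(\Delta)\ge T^2$ for every $\Delta$. If $\delta T>1$, then $E_\Delta(\hat x)\ge T^2>2^n\Gamma T$. Hence the algorithm returns $\delta T\le1$.

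The procedure returns $j=2$ if $\delta T>1$, and $j=1$ otherwise. □

## 5. THE SPECIAL CASE OF TRIANGULAR H-MATRICES

A unit lower triangular matrix is an H-matrix with positive diagonal, so it belongs to the class treated in [1, Section 4]. All its principal minors equal one, and the small minors of Section 4 are not available. We replace them by repeated amplification.

**Theorem 5.1.** *Fix rational $1\le p<\infty$, $\varepsilon>0$, and an integer $n_0$. Suppose that a polynomial-time algorithm returns, for every rational unit lower triangular matrix of order $n\ge n_0$, a scaling with $\kappa(\Delta)\le n^{1/p-\varepsilon}\kappa^*$. Then* P = NP.

*Proof.* Let targets $b_1,\dots,b_N$ be given, with $N$ to be fixed below. For each $j$, form (4.1) with $m=k$ and $\ell(d)=b_j-\sum_ld_la_l$. The number $H$ does not depend on $j$. Put

$$r_0:=H\lceil\log_2N\rceil,\qquad G:=\Big(\frac H{H-1}\Big)^{r_0}\ge N .$$

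Consider a scalar variable $\xi_0$, followed by stages $(x^r,\tilde x^r,\xi_r)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ for $r=1,\dots,r_0$. Let $A_j$ be the unit lower triangular matrix whose first row is the linear form $\xi_0$ and whose rows in stage $r$ are

$$\begin{gathered}x^r-e\,\xi_{r-1},\qquad\tilde x^r-\beta\,\xi_{r-1}-Wx^r,\\\xi_r-\frac{(H-\alpha)\xi_{r-1}-\beta^Tx^r-e^T\tilde x^r}{H-1}.\end{gathered}$$

Solve a system with matrix $A_j^\tau$ by forward substitution. Suppose that the right-hand side vanishes in stage $r$, and let $d,d'$ be the indicator vectors of $\tau$ on $x^r,\tilde x^r$. Then $\xi_r=\mu_r\xi_{r-1}$, where

$$\mu_r=\frac{H-Q(d,d')}{H-1}$$

if the index of $\xi_r$ lies in $\tau$, and $\mu_r=0$ otherwise. Always $0\le\mu_r\le H/(H-1)$. If $b_j$ is not reachable, then $\mu_r\le1$. If $b_j$ is reachable, some $\tau$ containing the first index makes all $\mu_r$ equal to $H/(H-1)$. The lower left entry of $(A_j^\tau)^{-1}$ is then $G$.

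A unit vector on the right-hand side produces values bounded by a polynomial in $\nu$ within its own stage. In every later stage $r$, the values are at most such a polynomial times $|\xi_{r-1}|$. Hence there is a number $\Pi\ge1$, equal to a fixed polynomial in $\nu$ times $\lceil\log_2N\rceil$, that bounds the order and the norm of each $A_j$ and satisfies, for all $\tau$,

$$\|(A_j^\tau)^{-1}\|\le\begin{cases}\Pi G&\text{if }b_j\text{ is reachable},\\\Pi&\text{otherwise}.\end{cases}\tag{5.1}$$

Choose the polynomial $N=N(\nu)\ge\max\{2,n_0\}$ so large that $N^\varepsilon>24\Pi^3$. Let $t$ have a one at the first index of each block and zeros elsewhere, and set

$$M:=\begin{pmatrix}1&0\\t&diag(A_1,\dots,A_N)\end{pmatrix}.$$

This matrix is unit lower triangular, and its order satisfies $N\le n\le2N\Pi$. For a scaling $\Delta$, let $u_j$ be its entry at the first index of block $j$.

Assume that $J$ is the only index of a reachable target. Consider the scaling with $u_J=1$, with $u_j=N^{-1/p}$ for $j\ne J$, and with all other entries one. It has $L\le\Pi+3\le4\Pi$. By (5.1) and $G\ge N$, the block diagonal part of $(\Delta^\tau M^\tau)^{-1}$ has norm at most $\Pi G$. The remainder lies in the first column and has norm at most

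$$\big((\Pi G)^p+N\Pi^p\big)^{1/p}\le2\Pi G .$$

Therefore $\kappa^*\le12\Pi^2G$.

On the other hand, every scaling satisfies $L(\Delta)\ge N^{1/p}\min_ju_j$ and $K(\Delta)\ge G/u_J$. If $u_J=\min_ju_j$, then

$$\frac{\kappa(\Delta)}{\kappa^*}\ge\frac{N^{1/p}}{12\Pi^2}\ge\frac{n^{1/p}}{24\Pi^3}>n^{1/p-\varepsilon}.$$

Running the assumed algorithm on $M$ and returning an index with the smallest $u_j$ is thus a procedure as required in Lemma 4.1. □

## 6. CONCLUDING REMARKS

We have determined, asymptotically and assuming P ≠ NP, how closely a polynomial-time choice of $\Delta$ can approach the least worst-case overestimation in (1.1) for P-matrices.

- The best factor is $n/2$ in the 1-norm, $\sqrt{n/2}$ in the 2-norm, and $1$ in the maximum norm. For the condition number of a single matrix, optimal row scaling is tractable in all three norms.
- The entries of the matrices in Theorems 4.3 and 5.1 have numerators and denominators bounded by a polynomial in $n$. These two lower bounds therefore do not rely on exponentially large data.
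- Affine mappings are a special case of the setting of [1]. The lower bounds thus also restrict scaling rules for nonlinear problems, as soon as such a rule accepts affine data.
- For H-matrices with positive diagonal, we have determined the exponent $1/p$, but not the exact factor. We make no hardness claim for M-matrices, for the majorant $\bar K$ of Remark 3.2, or for the interval enclosures of [1].
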